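# Regret of Online Kernel Selection via a Running-Mean Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlike learning with a fixed kernel, online kernel selection changes its hypothesis space as it runs. Zhang and Liao (2018) stated a regret bound for their algorithm OKS-ISKA, and outlined a proof based on the statistics of its selection criterion and a decomposition of the weight degradation. We give a complete elementary proof that needs neither. We first write the weights as a running mean, then bound the regret by one quadratic identity, and finally count the rounds in which the update is inaccurate. Both inequalities of the theorem follow with their stated coefficients. The factor $O(\ln T)$ becomes $1+\ln T$, the unspecified constant is independent of the horizon and the data, and the result holds for every kernel selection rule.

## 1 Introduction

An online kernel selection algorithm chooses its kernel while it learns. OKS-ISKA [Zhang and Liao, 2018] stores at most $B$ examples, runs online gradient descent on them, and reselects a Gaussian kernel whenever they change. Its selection criterion is the incremental sketched kernel alignment (ISKA), an estimate of the maximum mean discrepancy (MMD). The main result of that paper, its Theorem 3, bounds the average gradient error and the regularized regret.

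For a fixed kernel, Sutskever (2009) and Wang *et al.* (2012) treated budget maintenance as an error in the gradient. Zhang and Liao (2018) adapted this view to varying kernels. Their proof is a sketch that invokes two theorems stated without proof, one on the unbiasedness and concentration of ISKA and one on a surrogate space containing all candidate kernels. Later work treats other algorithms, for continuous kernel families [Zhang *et al.*, 2021] and for worst-case budgets [Li and Liao, 2022]. We know of no complete published proof of the original theorem.

In this paper, we analyze the weights rather than the hypotheses, since the weights stay in one vector space when the kernel changes. The simplification lies in what the proof requires: the selection criterion plays no role, and the only tail bound is Markov's inequality. Several ingredients are borrowed. The surrogate space and most of Lemma 1(a) are due to Zhang and Liao (2018), and we prove what we use. The running-mean form of the iterates is familiar from Pegasos [Shalev-Shwartz *et al.*, 2011], and the use of duality from Shalev-Shwartz and Kakade (2008). The quadratic identity is the variance update of Welford (1962). The recurrence in Lemma 2 is the classical device behind Prony's method and Turán's power sum method [Turán, 1984].

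## 2 Notations and Preliminary

Fix a sequence $(x_t,y_t)\in\mathbb R^d\times\{-1,+1\}$, $1\le t\le T$, and a finite set $\mathcal K$ of kernels $\kappa(x,z)=\exp(-|x-z|^2/(2\sigma^2))$. Let $\hat\kappa$ and $\bar\kappa$ be the candidates of smallest and largest width, $\sigma_{\min}$ and $\sigma_{\max}$, and put

$$\theta=\big[2(\sigma_{\min}/\sigma_{\max})^2-(\sigma_{\min}/\sigma_{\max})^4\big]^{-d/2}.$$

Let $\mathcal H_\kappa$ be the reproducing kernel Hilbert space of $\kappa$ on $\mathbb R^d$. Unmarked norms and inner products are those of $\mathcal H_{\hat\kappa}$, so $\|f\|_\infty\le\|f\|$. Let $s_\kappa$ be the density of $N(0,\sigma^{-2}I)$. We use the standard fact [Wendland, 2005, Theorem 10.12] that $\mathcal H_{\hat\kappa}$ consists of the real functions

$$f(x)=\int e^{i\xi\cdot x}\varphi(\xi)\,d\xi\quad\text{with}\quad\|f\|^2=\int|\varphi|^2/s_{\hat\kappa}<\infty.\tag{1}$$

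For a finitely supported signed measure $m=\sum_l a_l\delta_{z_l}$, let $|m|_1$ be its total variation, and write

$$m(f)=\sum_l a_lf(z_l),\qquad\kappa m=\sum_l a_l\kappa(\cdot,z_l),\qquad\hat m(\xi)=\sum_l a_le^{-i\xi\cdot z_l}.$$

For $f=\kappa m$ we have $\varphi=s_\kappa\hat m$. The form $Q_\kappa(m,m')=m(\kappa m')$ is positive semidefinite, and $Q_\kappa(m)$ means $Q_\kappa(m,m)$.

**The algorithm.** The parameters are an even budget $B\ge2$, thresholds $\mu^+,\mu^-\in(0,1)$ with minimum $\mu_{\min}$ and maximum $\mu_{\max}$, and stepsizes $\eta_t=1/(\lambda t)$. Independent coins $X_t\in\{0,1\}$ have means $p_t=\min\{B/(2t),1\}$. Each class has a buffer of capacity $B/2$, initially empty. The hypothesis is $f_t=\sum_l\omega_l^{(t)}\kappa_t(\cdot,\tilde x_l)$, summed over the buffered points. Each round has exactly one of four types.

- *Passive*: $y_tf_t(x_t)\ge1$.
- *Fill*: the round is not passive and the buffer of class $y_t$ has room. Then $x_t$ is inserted.
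- *Replacement*: the round is not passive, that buffer is full, $X_t=1$, and the coherence test $\kappa_t(x_t,z)<\mu^{y_t}$ holds for all its points $z$. Then $x_t$ replaces its point of smallest absolute weight.
- *Surrogate*: all other rounds. The surrogate $z_t$ is the point of that buffer nearest to $x_t$.

In every round the surviving weights are multiplied by $1-1/t$. A surrogate then gains weight $\eta_ty_t$. An inserted point receives $\eta_ty_t$ or $0$, according to its recomputed margin.

Fills and replacements are called *changes*. At a change, ISKA selects $\kappa_{t+1}\in\mathcal K$, and otherwise $\kappa_{t+1}=\kappa_t$. A *switch* is a round with $\kappa_{t+1}\ne\kappa_t$.

**Loss and gradient error.** Let $g_t=0$ in passive rounds and $g_t=1$ otherwise. As in [Zhang and Liao, 2018],

$$\mathcal L_t(f)=\max\{0,1-y_tf(x_t)\}+\frac\lambda2\|f\|^2_{\mathcal H_{\kappa_{t+1}}},\tag{2}$$

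$$E_t=\big[(1-\eta_t\lambda)f_t+\eta_tg_ty_t\kappa_t(\cdot,x_t)-f_{t+1}\big]/\eta_t,\qquad\overline E=\frac1T\sum_t\|E_t\|.$$

A comparator outside $\mathcal H_{\kappa_{t+1}}$ has infinite loss. At a switch, $f_t$ itself may lie outside this space, so $\mathcal L_t(f_t)$ needs a convention. We evaluate its regularizer from the weights $\omega^{(t)}$ with the kernel $\kappa_{t+1}$. Any other uniformly bounded value would affect only the constant $C_0$ below.

**The unbudgeted size.** Let $\zeta\ge1$ be the maximum size that the buffers may reach without a budget. In that case nothing is deleted, and an example is left out only if it fails the coherence test or has margin at least $1$. Since $\sum_l|\omega_l^{(t)}|\le1/\lambda$, either event gives a stored point $z$ with $\bar\kappa(x_t,z)\ge\min\{\mu_{\min},\lambda\}$. We use only the consequence that

$$x_1,\dots,x_T\text{ are covered by }\zeta\text{ balls of radius }\sigma_{\max}\sqrt{2\ln(1/\min\{\mu_{\min},\lambda\})}.\tag{3}$$

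## 3 Comparison of Gaussian Kernels

In this section, we prove the two facts about Gaussians that the analysis uses. The first compares each candidate with the widest one. Put $\theta_\kappa=\|\kappa\delta_x\|^2$, which does not depend on $x$.

**Lemma 1.** *For $\kappa\in\mathcal K$ and $x,z\in\mathbb R^d$:*

*(a) $1\le\theta_\kappa\le\theta_{\bar\kappa}=\theta$ and $\kappa(x,z)\le\langle\kappa\delta_x,\kappa\delta_z\rangle\le\theta_\kappa\sqrt{\kappa(x,z)}$;*

*(b) $|\bar\kappa(x,z)-\kappa(x,z)|\le\sqrt{\theta-\theta_\kappa}$;*

*(c) $\|\bar\kappa(\delta_x-\delta_z)\|_\infty\le\|\kappa(\delta_x-\delta_z)\|/\sqrt2$.*

*Proof.* For candidates of widths $\sigma,\sigma'$, the Gaussian integral in (1) gives

$$\langle\kappa\delta_x,\kappa'\delta_z\rangle=\Big[1-\Big(1-\frac{\sigma_{\min}^2}{\sigma^2}\Big)\Big(1-\frac{\sigma_{\min}^2}{\sigma'^2}\Big)\Big]^{-d/2}\exp\Big(-\frac{|x-z|^2}{2(\sigma^2+\sigma'^2-\sigma_{\min}^2)}\Big).\tag{4}$$

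This implies (a). It also gives $\langle\bar\kappa\delta_x,\kappa\delta_x\rangle\ge\theta_\kappa$, so $\|\bar\kappa\delta_x-\kappa\delta_x\|^2\le\theta-\theta_\kappa$, and (b) follows.

For (c), let $F=\kappa(\delta_x-\delta_z)$. By the triangle inequality, with equality on the line through $x$ and $z$,

$$\|F\|_\infty=\sup_{r\ge0}\big(e^{-r^2/2}-e^{-(r+|x-z|/\sigma)^2/2}\big).$$

This is nonincreasing in $\sigma$, so it bounds the left side of (c). For $u'=x+z-u$ we have $F(u')=-F(u)$. Hence $2|F(u)|=|\langle F,\hat\kappa(\delta_u-\delta_{u'})\rangle|\le\sqrt2\|F\|$. □

The second fact says that a change of width moves any large hypothesis far, even if one point is deleted at the same time. Here $\lesssim$ hides factors depending only on $d,\mathcal K,B$.

**Lemma 2.** *For distinct $\kappa,\kappa'\in\mathcal K$, a signed measure $M$ with at most $B$ atoms, $j\in\mathbb R$ and $z\in\mathbb R^d$,*

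$$|j|+\|\kappa'M\|\lesssim J:=\|\kappa M-\kappa'(M-j\delta_z)\|.$$

*Proof.* Translate so that $z=0$. Put $\rho=s_\kappa/s_{\kappa'}$, $w=s_{\kappa'}^2/s_{\hat\kappa}$ and $v=(\rho-1)\hat M+j$. The weight $w$ is positive, continuous and integrable. By (1),

$$J^2=\int|v|^2w,\qquad\|\kappa'M\|^2=\int|\hat M|^2w.$$

The function $\rho$ is strictly monotone in $|\xi|$ and equals $1$ on a sphere of radius $R>0$. Hence $|\hat M|\lesssim|j|+|v|$ outside $U=\{|\xi|<2R\}$.

Fix $h$ with $|h|=4R$, and expand $\prod_l(1-e^{ih\cdot z_l}X)=1+\sum_{k=1}^B\alpha_kX^k$, where the $z_l$ are the atoms of $M$. Then $|\alpha_k|\le2^B$ and

$$\hat M(\xi)=-\sum_{k=1}^B\alpha_k\hat M(\xi+kh).$$

For $\xi\in U$, all the points on the right lie outside $U$. Thus $|\hat M|\lesssim|j|+V$ on $U$, where $V(\xi)=\sum_{k=0}^B|v(\xi+kh)|$. Since $w$ is bounded below on bounded sets, $\int_UV^2\lesssim J^2$.

On a fixed, sufficiently thin shell around the sphere, it follows that

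$$|j|\le|v|+|\rho-1||\hat M|\le V+\tfrac12(|j|+V).$$

So $|j|\le3V$ there, and integration gives $|j|\lesssim J$. The bounds on $\hat M$ inside and outside $U$ now give $\int|\hat M|^2w\lesssim J^2$. □

## 4 New Regret Analysis Approach

In this section, we bound the regret of a single run satisfying $\|E_t\|+1\le P$ for all $t$. From now on, constants and $O(\cdot)$ depend only on $d,\mathcal K,B,\lambda,\mu^\pm,P$.

### 4.1 Weights as a Running Mean

Let $m_t=\lambda\sum_l\omega_l^{(t)}\delta_{\tilde x_l}$, so that $f_t=\kappa_tm_t/\lambda$ and $|m_t|_1\le1$. Define

$$M_t=t\,m_{t+1},\qquad u_t=M_t-M_{t-1},\qquad r_t=g_ty_t\delta_{x_t}.$$

Then $m_{t+1}$ is the mean of $u_1,\dots,u_t$, and

$$E_t=\kappa_t(M_{t-1}+r_t)-\kappa_{t+1}M_t.$$

A passive round has $u_t=r_t=0$ and $E_t=0$. A surrogate round has $u_t=y_t\delta_{z_t}$ and $E_t=y_t\kappa_t(\delta_{x_t}-\delta_{z_t})$.

A change has $u_t=g'y_t\delta_{x_t}-j\delta_z$, where $g'\in\{0,1\}$ and $j\delta_z$ is the deleted mass, possibly zero. Therefore

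$$\|\kappa_tM_{t-1}-\kappa_{t+1}(M_{t-1}-j\delta_z)\|\le P+2\sqrt\theta.$$

Without a switch the left side is at least $|j|$, and at a switch Lemma 2 applies. So there is a constant $A\ge1$ with

$$|u_t|_1\le A\ \text{ in every round},\qquad\|\kappa_{t+1}M_{t-1}\|_\infty\le A\ \text{ at every switch}.\tag{5}$$

### 4.2 Application to the Regret

Let $D_t=\sqrt{\theta-\theta_{\kappa_t}}$ and $C_0=\max\{P,(A+3)^2/4\}$. Define the *cost* of round $t$ by

$$c_t=\begin{cases}C_0&\text{at a change},\\ \max\{\|E_t\|,\ D_t+\|E_t\|/\sqrt2\}&\text{otherwise}.\end{cases}$$

Clearly $\|E_t\|\le c_t$. The same costs control the regret.

**Lemma 3.** *For every $f\in\mathcal H_{\hat\kappa}$,*

$$\sum_t\big(\mathcal L_t(f_t)-\mathcal L_t(f)\big)\le\frac2\lambda\Big(1+\ln T+\sum_tc_t\Big).$$

*Proof.* Let $n=\frac1T\sum_tr_t$, so $|n|_1\le1$. The hinge loss of $f$ is at least $g_t-r_t(f)$, with equality for $f_t$. Also $\sum_tr_t(f)=Tn(f)$, and completing the square gives $\frac\lambda2\|f\|_{\mathcal H_\kappa}^2-n(f)\ge-Q_\kappa(n)/(2\lambda)$ for every $\kappa$. Thus $2\lambda$ times the regret is at most

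$$\sum_t\big[Q_{\kappa_{t+1}}(m_t)-2Q_{\kappa_t}(m_t,r_t)+Q_{\kappa_{t+1}}(n)\big].$$

Replace every form by $Q=Q_{\bar\kappa}$. This alters a summand by at most $4$ at a change, and by at most $4D_t$ otherwise, by Lemma 1(b). Since $\sum_tr_t=Tn$, the resulting sum equals $\sum_t[Q(m_t-r_t)-Q(n-r_t)]$.

Expanding with $tm_{t+1}=(t-1)m_t+u_t$ gives the identity

$$\begin{aligned}Q(m_t-r_t)-Q(n-r_t)={}&(t-1)Q(m_t-n)-tQ(m_{t+1}-n)\\&+\tfrac1tQ(m_t-u_t)+2Q(m_t-n,u_t-r_t).\end{aligned}\tag{6}$$

The first line on the right telescopes to a nonpositive number. The second is at most $(A+1)^2+4(A+1)$ at a change, by (5). In other rounds it is at most $4/t+4\|E_t\|/\sqrt2$, by Lemma 1(c). Including the error from replacing the forms, each round contributes at most $4/t+4c_t$. □

## 5 Theoretical Analysis

In this section, we prove Theorem 3 of [Zhang and Liao, 2018] and compare the two arguments.

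### 5.1 Gradient Error and Regret

**Theorem.** *Let $\nu=\max\{P/\lambda,1/\sqrt\lambda\}$ and $0\le Z\le\theta$. Assume that, almost surely, $\|E_t\|+1\le P$ in every round and $\langle\kappa_t\delta_{x_t},\kappa_t\delta_{z_t}\rangle\ge Z$ in every surrogate round with $X_t=0$. Then there is a constant $C\ge0$, depending only on $d,\mathcal K,B,\lambda,\mu^\pm,P$, such that $\mathbb E[\overline E]\le\hat E/T$ and*

$$\mathbb E\Big[\sum_{t=1}^T\big(\mathcal L_t(f_t)-\mathcal L_t(f^*)\big)\Big]\le\frac{(\lambda\nu+P)^2}{2\lambda}(1+\ln T)+2\nu\hat E,$$

*where*

$$\hat E=\frac{\lambda BC\zeta}2+\Big[T-\frac{B\ln T+B}2\Big]\sqrt{2\theta-2Z}+\frac{(BT-B\zeta)(\ln T+1)}{\sqrt2\,T}\sqrt{\theta-\mu_{\min}}+\frac{B\zeta}2\theta.$$

*The comparator $f^*$ may be any element of $\mathcal H_{\hat\kappa}$ chosen after the run. In particular, it may minimize $\sum_t\mathcal L_t$ over $\mathcal H_{\hat\kappa}$ or over the space of the kernel selected by MMD.*

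For $Z<0$ the assumption on $Z$ is vacuous, and the same proof applies with $C$ also depending on $Z$.

*Proof.* Since $\|E_t\|\le c_t$ and $\lambda\nu\ge P\ge1$, Lemma 3 reduces both claims to $\mathbb E\sum_tc_t\le\hat E$. Put $a=\sqrt{2\theta-2Z}$ and $b=\sqrt{2\theta-2\mu_{\min}}$. Give round $t$ the allowance $\varepsilon_t=a$ if $X_t=0$, and $\varepsilon_t=b$ if $X_t=1$.

*Step 1: rounds within their allowance.* In a surrogate round,

$$c_t^2\le2D_t^2+\|E_t\|^2=2\theta-2\langle\kappa_t\delta_{x_t},\kappa_t\delta_{z_t}\rangle\le\varepsilon_t^2.$$

For $X_t=0$, the last inequality is the assumption on $Z$. For $X_t=1$, the coherence test failed and Lemma 1(a) applies.

Call a passive round *narrow* if $\theta_{\kappa_t}<Z$. Every other passive round has $\theta_{\kappa_t}\ge\max\{Z,1\}$, so $c_t=D_t\le\varepsilon_t$.

*Step 2: fills and narrow rounds.* There are at most $B$ fills. Let $t$ be narrow, so that $t\ge2$. Let $s$ be the last switch before $t$, or $s=1$ if there is none. Round $s$ is a change. No round strictly between $s$ and $t$ is a surrogate round with coin $0$, since that would give $Z\le\theta_{\kappa_t}$.

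Thus every $i\in[s,t-1]$ with $u_i\ne0$ is a fill or has $X_i=1$. By passivity, (5) and $M_{t-1}=M_{s-1}+\sum_{i=s}^{t-1}u_i$,

$$\lambda(t-1)\le\|\kappa_tM_{t-1}\|_\infty\le A(1+B+X_1+\dots+X_t).$$

The right side has second moment $O(\ln^2t)$. By Markov's inequality, round $t$ is narrow with probability $O(t^{-2}\ln^2t)$, which is summable. A narrow round costs at most $\sqrt\theta$, so fills and narrow rounds have total expected cost $O(1)$. We account for this amount and reset their costs to zero.

*Step 3: replacements.* We pay for a replacement out of the allowances of nearby later examples, for which the new point is a good surrogate. Suppose that a replacement at some round $t$ has positive probability, as otherwise there is nothing to do. Then $t>B/2$, so the same history followed by $X_t=0$ also has positive probability. This gives a surrogate round with $\kappa_t(x_t,z_t)<\mu_{\max}$. By Lemma 1(a), $Z\le\theta\sqrt{\mu_{\max}}$, and hence

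$$a\ge a_0:=\sqrt{2-2\sqrt{\mu_{\max}}}>0.$$

By (3) and (4), we can split the rounds deterministically into $O(\zeta)$ groups such that, within a group, the labels agree and $\|\kappa(\delta_{x_s}-\delta_{x_t})\|\le a_0/10$ for all $\kappa\in\mathcal K$. Let $k=\lceil6C_0/a_0\rceil$. For each $t$, let $t^+$ be the $k$-th later round of its group, or $\infty$ if there is none. Call a replacement at $t$ *paid* if $t^+<\infty$ and all coins in $(t,t^+]$ are $0$.

For a paid replacement, $x_t$ is still in its full buffer at each of these $k$ later rounds $s$. So $s$ is passive or a surrogate round, and $\|E_s\|\le a_0/10$. Either $s$ is narrow and now costs zero, or $D_s\le a/\sqrt2$. In both cases,

$$c_s\le a/\sqrt2+a_0/10\le\varepsilon_s-a_0/6.$$

These $k$ savings cover the cost $C_0$. Different paid replacements use disjoint rounds, because every replacement has coin $1$.

An unpaid replacement at $t$ requires $X_t=1$, together with either $t^+=\infty$ or another coin $1$ in $(t,t^+]$. By independence and $B\ge2$, its probability is at most

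$$\frac{B^2}{4t}\min\Big\{1,\frac{t^+-t}t\Big\}\le\frac{B^2}2\Big(\frac1t-\frac1{t^+}\Big).$$

Within a group, these terms telescope along at most $k$ chains and sum to at most $kB^2/2$. Unpaid replacements therefore have total expected cost $O(\zeta)$.

*Step 4: summation.* Let $H=\frac B2(1+\ln T)$, so that $\sum_tp_t=H+O(1)$. Since $a,b\le\sqrt{2\theta}$ and $\zeta\ge1$, the original costs satisfy

$$\mathbb E\sum_tc_t\le\mathbb E\sum_t\varepsilon_t+O(\zeta)\le(T-H)a+Hb+O(\zeta).$$

On the other hand,

$$\hat E=(T-H)a+Hb+\zeta\Big(\frac{\lambda BC}2+\frac{B\theta}2-\frac{Hb}T\Big),$$

and $H/T\le B/2$. A sufficiently large constant $C$ completes the proof. □

**Remark 1.** The logarithmic rate needs neither Step 3 nor an estimate of $\zeta$. The expected number of replacements is at most $\sum_tp_t\le H$, so Steps 1 and 2 already bound the expected regret by $2aT/\lambda+O(1+\ln T)$. This is $O(\ln T)$ whenever the assumptions hold with fixed $P$ and $Z=\theta-(\ln T/T)^2$, the regime considered in [Zhang and Liao, 2018, Remark 2].

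**Remark 2.** It matters that both players are regularized in the norm of the selected kernel, as in (2). Take $d=1$, widths $1$ and $2$, $\lambda=2$, $B=4$, and an ISKA median window of length $1$. Present $(0,+),(1,+),(10,-),(11,-)$, and then alternate $(0,+)$ and $(10,-)$.

At round 4, the ISKA value is $1+\kappa(0,1)$, or twice this in its rescaled form, minus cross terms below $10^{-3}$. So $\bar\kappa$ is selected. All later rounds are surrogate rounds with $z_t=x_t$. The assumptions thus hold with $Z=\theta$ and bounded $P$ and $\zeta$, and $f_t\to\bar\kappa n/2$ for $n=(\delta_0-\delta_{10})/2$.

The learner's average loss tends to $1-Q_{\bar\kappa}(n)/4$ with its own norm, and to $1-Q_{\hat\kappa}(n)/4+\|\bar\kappa n-\hat\kappa n\|^2/4$ with the norm of $\mathcal H_{\hat\kappa}$. Both exceed $1-Q_{\hat\kappa}(n)/4$, which the comparator $\hat\kappa n/2$ attains with the latter norm. Moreover, $\hat\kappa$ maximizes MMD for the class distributions $\delta_0,\delta_{10}$. Hence the regret would be linear if (2) were replaced by the surrogate norm for both players, or by the MMD kernel's norm for the comparator.

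### 5.2 Ingredients of the Proofs

Table 1 lists what each argument relies on. Our proof is longer than the printed sketch because it is complete. It uses no property of ISKA, so the theorem holds for any rule that selects $\kappa_{t+1}$ at changes.

| Task | Zhang and Liao (2018) | This paper |
|---|---|---|
| Selection criterion | Unbiasedness and concentration of ISKA | Not used |
| Varying kernels | Surrogate-space theorem | Lemmas 1 and 2, from (1) |
| Regret | Decomposition of the weight degradation | Identity (6) and a count of rounds |
| Logarithmic rate | Approximate linear dependence, eigenvalue decay and dictionary-size bounds | $\sum_tp_t=O(\ln T)$ |

Table 1: Ingredients of the two regret analyses.

## 6 Conclusion

We have proved the gradient error and regret bounds of OKS-ISKA by treating its weights as a running mean. One quadratic identity replaces the analysis of gradient descent across changing spaces, and the statistics of the selection criterion are not needed. The guarantee comes from the update rule and the assumptions on $P$ and $Z$, so it carries over unchanged to other selection criteria.

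## References

[Li and Liao, 2022] Junfan Li and Shizhong Liao. Worst-case regret analysis of computationally budgeted online kernel selection. *Machine Learning*, 111, 2022.

[Shalev-Shwartz and Kakade, 2008] Shai Shalev-Shwartz and Sham M. Kakade. Mind the duality gap: Logarithmic regret algorithms for online optimization. In *Advances in Neural Information Processing Systems 21*, pages 1457–1464, 2008.

[Shalev-Shwartz *et al.*, 2011] Shai Shalev-Shwartz, Yoram Singer, Nathan Srebro, and Andrew Cotter. Pegasos: Primal estimated sub-gradient solver for SVM. *Mathematical Programming*, 127(1):3–30, 2011.

[Sutskever, 2009] Ilya Sutskever. A simpler unified analysis of budget perceptrons. In *Proceedings of the 26th International Conference on Machine Learning*, 2009.

[Turán, 1984] Paul Turán. *On a New Method of Analysis and Its Applications*. Wiley, 1984.

[Wang *et al.*, 2012] Zhuang Wang, Koby Crammer, and Slobodan Vucetic. Breaking the curse of kernelization: Budgeted stochastic gradient descent for large-scale SVM training. *Journal of Machine Learning Research*, 13:3103–3131, 2012.

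[Welford, 1962] B. P. Welford. Note on a method for calculating corrected sums of squares and products. *Technometrics*, 4(3):419–420, 1962.

[Wendland, 2005] Holger Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

[Zhang and Liao, 2018] Xiao Zhang and Shizhong Liao. Online kernel selection via incremental sketched kernel alignment. In *Proceedings of the 27th International Joint Conference on Artificial Intelligence*, pages 3118–3124, 2018.

[Zhang *et al.*, 2021] Xiao Zhang, Shizhong Liao, Jun Xu, and Ji-Rong Wen. Regret bounds for online kernel selection in continuous kernel space. In *Proceedings of the 35th AAAI Conference on Artificial Intelligence*, 2021.
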